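# SYNCMUON: KEEPING LOCALLY REPRODUCED MUON BASES SHARED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

StructMuon saves communication by letting each worker compute projection bases from its own copy of the Muon momentum. That copy is in turn decoded in those bases. If two copies ever differ slightly, do they come back together? We compute the gain $\gamma$ of this feedback loop and find that it exceeds one for almost every gradient. At such a gradient, agreement between workers is exponentially unstable for every momentum parameter, even with a lossless residual channel. Under the $T$-step schedule for which StructMuon provably converges, one error of size $e^{-\Theta(T^{1/4})}$ can grow to constant size. We also characterize the stable cores: once the frame is anchored, a positive semidefinite core is stable exactly when the residual has the same Muon direction as the gradient. This leads to SyncMuon, which keeps the subspaces, payload and convergence rate of StructMuon and contracts small mismatches. For rank-one cores, we prove a sharp limit on what any stable, weakly differentiable basis rule can capture.

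## 1 INTRODUCTION

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. In dense data-parallel training, all workers add the same averaged gradient to their momentum copies. A difference between two copies therefore shrinks by the momentum factor $\beta$ at every update. Such differences can come from unequal kernels, a restored checkpoint, or silent data corruption (Ma et al., 2025; Altenbernd et al., 2026).

StructMuon (Anonymous, 2027) replaces the dense gradient by an $r\times r$ core and a compressed residual. Its right basis spans $r$ momentum rows, and the polar factor maps it to a left basis. Neither basis is sent, so the meaning of a core depends on the state of the worker that reads it. The analysis of StructMuon takes these states to be identical. Does the algorithm restore their agreement after it is disturbed?

For a persistent gradient, it generally does not. At rank one, the core reconstructs the sampled row as $\gamma$ times itself, and the residual subtracts the excess. A worker whose row points in a slightly wrong direction multiplies its own error by $\gamma$, but receives the same correction as everyone else. The polar pairing makes $\gamma$ the ratio of an arithmetic mean of singular values to their harmonic mean, so $\gamma\ge1$.

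We extend this calculation to every rank and to the nonlinear stochastic algorithm, and use it to design a stable variant. We make three contributions:

- **Loop gain.** We give a closed form for $\gamma$ and show that it is almost always above one. Its sharp upper bound is the Kantorovich constant that also governs StructMuon's energy guarantee.
- **SyncMuon algorithm.** We find the exact stability condition for anchored bases and meet it by damping the core, with no additional communication.
- **Synchronization theory.** We prove exponential growth of mismatch for StructMuon and exponential decay for SyncMuon, allowing noise, compression and error feedback. We also show that a split can be permanent, and we bound the capture of all stable, weakly differentiable rank-one rules.

## 2 RELATED WORK

PowerSGD (Vogels et al., 2019) transmits both low-rank factors, so its reconstruction is common to all workers. Error feedback (Karimireddy et al., 2019) returns what a sender has not yet transmitted, but does not observe how a receiver decodes. StructMuon is the closest work. It controls communication error when workers agree exactly, and our results do not contradict its theorems. FedLore (Liu, 2026) quantifies the bias caused by a given disagreement between projectors. LoRDO (Jovanović et al., 2026) studies the sensitivity of an SVD projection to gradient noise. We study disagreement that regenerates itself through the optimizer state, which to our knowledge has not been analyzed for gradient compression.

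Speech coding calls this phenomenon mistracking, and leakage is a classical remedy (Goodman & Wilkinson, 1975; Pesquet et al., 1990). Our damping follows that idea. Goyal et al. (2000) study transforms learned from decoded data. Pecora & Carroll (1990) test the synchronization of commonly driven systems by linearizing their difference, as we do. We also use the matrix Kantorovich inequality (Marshall & Olkin, 1990), averaging and Chetaev functions (Khalil, 2002), and Gaussian integration by parts (Stein, 1981).

## 3 THE PROPOSED ALGORITHM

### 3.1 LOCALLY REPRODUCED BASES

We consider one $m\times n$ block, $N\ge2$ workers, one round per update, and the ideal polar map. Fix a set $\mathcal I$ of $r<\min\{m,n\}$ rows. Write $\|\cdot\|$ for the Frobenius norm and $\operatorname{qf}$ for the orthonormal QR factor, with the sign and completion conventions of StructMuon. Its bases are

$$V(Z)=\operatorname{qf}(Z_{\mathcal I}^\top),\qquad U(Z)=\operatorname{qf}\big(\operatorname{polar}(Z)V(Z)\big).$$

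Call $Z$ *regular* if both $Z$ and $Z_{\mathcal I}$ have full rank. Near a regular matrix, both maps are smooth and $U=\operatorname{polar}(Z)V$.

Put $h=1-\beta$. Worker $i$ holds weights $X_i$, error memory $H_i$, momentum $M_i$ and effective momentum $Z_i$. We scale both momenta by $h$, which changes neither the bases nor the updates. Let $(U_i,V_i)=(U(Z_i),V(Z_i))$, let $G_i$ be the stochastic gradient, and let $\mathcal C$ be the residual compressor followed by its decoder. The worker computes

$$A_i=U_i^\top(G_i+H_i)V_i,\quad R_i=G_i+H_i-U_iA_iV_i^\top,\quad B_i=\mathcal C(R_i),\quad H_i^+=R_i-B_i.\tag{1}$$

It receives the averages $A$ and $B$ of the two messages. With $F(Z,A)=U(Z)AV(Z)^\top$, it then sets

$$D_i=F(Z_i,A)+B,\quad M_i^+=\beta M_i+hD_i,\quad Z_i^+=\beta M_i^++hD_i,\quad X_i^+=X_i-\eta\operatorname{polar}(Z_i^+).\tag{2}$$

This is StructMuon with the replicated states written out. The mismatches $d=M_1-M_2$ and $e=Z_1-Z_2$ satisfy

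$$d^+=\beta d+h\phi,\qquad e^+=\beta d^++h\phi,\qquad \phi=F(Z_1,A)-F(Z_2,A).\tag{3}$$

The residual message cancels from (3). Dense Muon corresponds to $\phi=0$.

### 3.2 LOOP GAIN

Fix a regular matrix $G=QP$, where $Q=\operatorname{polar}(G)$ and $P=(G^\top G)^{1/2}$. Let $U,V$ be its bases, and let $\lambda_-$ and $\lambda_+$ be its extreme nonzero singular values. The *loop Jacobian* $\mathcal J_A$ is the derivative of $Z\mapsto F(Z,A)$ at $G$. With $P^\dagger$ the pseudoinverse, define

$$A_\star=U^\top GV=V^\top PV,\qquad S=V^\top P^\dagger V,\qquad \gamma=\lambda_{\max}(SA_\star).$$

**Proposition 1 (Gain of the paired core).** *For every $A$, each eigenvalue of $SA$ is an eigenvalue of $\mathcal J_A$ with multiplicity at least $n-r$. Moreover,*

$$1+\frac{\|(I-UU^\top)GV\|_{2\to2}^2}{\lambda_+^2}\ \le\ \gamma\ \le\ \frac{(\lambda_-+\lambda_+)^2}{4\lambda_-\lambda_+}.$$

*The upper bound is attained, and $\gamma>1$ for Lebesgue-almost every $G$.*

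Thus the loop amplifies whenever the left projection loses any energy that the right projection kept.

Proposition 1 locates only part of the spectrum, partly because a QR frame can also rotate within its span. To remove these rotations, fix a shared Gaussian matrix $V_0\in\mathbb R^{n\times r}$ and replace $V$ by the *anchored* frame $V\operatorname{qf}(V^\top V_0)$. At a regular matrix, the two subspaces and $\gamma$ are unchanged. For anchored bases, regularity also requires $G_{\mathcal I}V_0$ to be invertible, which holds almost surely.

**Proposition 2 (Stable cores).** *For anchored bases and symmetric $A\succeq0$, the eigenvalues of $\mathcal J_A$ are real and nonnegative. The largest is $\lambda_{\max}(SA)$, and*

$$\lambda_{\max}(SA)<1\iff\operatorname{polar}(G-UAV^\top)=\operatorname{polar}(G).$$

*In particular, the core $\theta A_\star$ with $\theta\ge0$ has gain below one exactly when $\theta<1/\gamma$.*

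A stable core may carry most of the energy, but the residual must still determine the Muon direction.

### 3.3 THE SYNCMUON ALGORITHM

SyncMuon anchors the frame and damps the core to a margin $\nu\in(0,1)$ below this threshold. It also sends the error memory through the residual channel only, so that a biased compressor cannot shift the mean core.

**Algorithm 1** SyncMuon, one update at worker $i$

1. Set $\widehat V=\operatorname{qf}((Z_i)_{\mathcal I}^\top)$, $V_i=\widehat V\operatorname{qf}(\widehat V^\top V_0)$ and $U_i=\operatorname{qf}(\operatorname{polar}(Z_i)V_i)$.
2. If $(Z_i)_{\mathcal I}$ has rank $r$, set $\gamma_i=\lambda_{\max}\big(((Z_i)_{\mathcal I}V_i)^{-1}(U_i)_{\mathcal I}\,U_i^\top Z_iV_i\big)$ and $\theta_i=(1-\nu)/\gamma_i$. Otherwise set $\theta_i=0$.
3. Set $A_i=\theta_iU_i^\top G_iV_i$.
4. Compute $R_i,B_i,H_i^+$ by (1), average the messages, and apply (2).

By Appendix A.1.1, $\gamma_i\ge1$ is the gain at $Z_i$. The added work is one two-sided projection and operations of cost $O(nr^2)$. Writing $\Pi(Y)=UU^\top YVV^\top$, we have

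$$\|Y-\theta\Pi(Y)\|^2=\|Y\|^2-(2\theta-\theta^2)\|\Pi(Y)\|^2.\tag{4}$$

Damping therefore gives up the fraction $(1-\theta)^2$ of the captured energy.

## 4 THEORY

We first treat every momentum parameter at a constant gradient, and then turn to stochastic training with compression. The proofs are in Appendix A.

### 4.1 SETUP AND ASSUMPTIONS

Let $f=N^{-1}\sum_if_i$. Let $\mathcal F_t$ be the past at update $t$, and let $\mathcal G_t$ also contain that update's gradients.

**Assumption 1 (Contraction).** For some $\alpha\in(0,1]$, $\mathbb E[\|R_i^t-B_i^t\|^2\mid\mathcal G_t]\le(1-\alpha)\|R_i^t\|^2$.

**Assumption 2 (Gradients).** Each $\nabla f_i$ is Lipschitz. Given $\mathcal F_t$, the matrix $G_i^t$ has mean $\nabla f_i(X_i^t)$ and variance at most $\sigma^2$.

A compressor is *aligned* if $\mathbb E[B_i^t\mid\mathcal G_t]$ is a scalar multiple of $R_i^t$. Rand-$k$ and scaled unbiased quantizers are aligned.

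In a *single-fault run*, all workers start from $X^0$ with common bases and zero momenta and memories. They use $h=T^{-1/2}$ and $\eta=T^{-3/4}$, the schedule under which Anonymous (2027, Corollary 3) obtains an $O(T^{-1/4})$ stationarity bound. At update $t_0=\lceil T^{5/8}\rceil$, a matrix $\varepsilon E$ with $\|E\|=1$ is added to $M_1$. All other arithmetic is exact. We set $G=\nabla f(X^0)$ and assume that it is regular.

### 4.2 MISMATCH AMPLIFICATION

**Theorem 1 (Instability for every momentum).** *Let all gradients equal a regular $G$ with $\gamma>1$, let $\mathcal C$ be the identity, and let $\beta\in[0,1)$. At the equilibrium $M_i=Z_i=G$, the linearization of StructMuon has a real eigenvalue*

$$\Lambda\ge1+(1-\beta)(\gamma-1).$$

*There is $\rho>0$ such that some trajectories starting arbitrarily close to this equilibrium reach $\max_{i,j}\|Z_i-Z_j\|>\rho$.*

With identical workers, this lossless algorithm coincides with dense Muon. The instability comes entirely from local decoding.

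Top-$k$ is not aligned, and its memory can bias the core. For $r=1$, write $u,v,a$ for $U,V,A_\star$, and define

$$R_\star=G-auv^\top,\qquad b=2\|uv^\top\|_\infty\|R_\star\|_1+\|R_\star\|,$$

where $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. This quantity is small when the bases are spread out and the residual is small and concentrated.

**Theorem 2 (Growth of one fault).** *Consider a single-fault run of StructMuon under Assumptions 1 and 2. Suppose that either*

*(a) the compressor is aligned and $0<c<\gamma-1$; or*

*(b) $r=1$, the compressor is Top-$k$ with any $k\ge1$, $G_i^t=\nabla f(X_i^t)$, and $0<c<\gamma(1-b/a)-1$.*

*For every $E$ outside a proper linear subspace, there are $\rho,C>0$ with the following property. For all large $T$ and each $\varepsilon\in(0,\rho]$, with probability at least $1-CT^{-1/4}$,*

$$\max_{t_0\le s\le t}\|d^s\|\ \ge\ \min\big\{\rho,\ C^{-1}\varepsilon\,e^{ch(t-t_0)}\big\}\qquad\text{for all }t_0\le t\le\rho/\eta.$$

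**Remark 1 (Required precision).** Since $h/\eta=T^{1/4}$, a fault of size $\exp(-c\rho T^{1/4}/2)$ grows to size $\rho$, which does not depend on $T$. Agreement to any fixed number of digits is therefore insufficient as $T$ grows.

### 4.3 RESYNCHRONIZATION

**Theorem 3 (Guarantees for SyncMuon).**

*(i) With identical workers, Theorems 1 and 2 and Corollary 3 of Anonymous (2027) hold for SyncMuon under their stated assumptions, with $I-\theta^t\Pi^t$ replacing $I-\Pi^t$ in their omission term $R_T$. In particular, the $O(T^{-1/4})$ rate is retained.*

*(ii) For a constant regular gradient, the identity compressor and any $\beta\in[0,1)$, the equilibrium $M_i=Z_i=G$ is locally exponentially stable.*

*(iii) Consider a single-fault run under Assumptions 1 and 2, and let $0<c<\nu$. There are $\rho,C>0$ such that, for all large $T$, each $E$ and each $\varepsilon\le\rho/C$, with probability at least $1-CT^{-1/4}$,*

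$$\|d^t\|\le C\varepsilon\,e^{-ch(t-t_0)}\qquad\text{for all }t_0\le t\le\rho/\eta.$$

Part (iii) covers every rank and every contractive compressor, including Top-$k$.

### 4.4 OTHER BASIS RULES

More accurate bases do not remove the instability. If $u,v$ are the leading singular vectors of a matrix with distinct singular values, then $u_1v_2^\top+u_2v_1^\top$ has loop gain $\sigma_1/(\sigma_1-\sigma_2)$. At rank one, the conflict between capture and stability is general.

**Theorem 4 (Capture limit of stable rules).** *Let $u(Z)\in\mathbb R^m$ and $v(Z)\in\mathbb R^n$ be unit vectors that are $C^1$ on an open set of full measure, with $a(Z)=u^\top Zv>0$ there. Let $Z$ be standard Gaussian, and suppose $W=uv^\top$ is weakly differentiable with $\mathbb E\|\mathrm DW\|<\infty$. If all eigenvalues of the loop Jacobian $a\,\mathrm DW$ have real part at most one almost surely, then*

$$\mathbb E[a]\le(m+n-2)\,\mathbb E[1/a].$$

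*The momentum-only rule, $v\propto Z_{1,:}^\top$ and $u\propto Zv$, has all loop eigenvalues in $\{0,1\}$ and attains equality.*

The ratio $\mathbb E[a]/\mathbb E[1/a]$ measures the typical captured energy $a^2$. The leading singular pair captures about $(\sqrt m+\sqrt n)^2$. On large square Gaussian matrices, a stable rule is limited to about half of that.

## 5 EXAMPLES

All examples are analytical and use $r=1$ and $\mathcal I=\{1\}$.

**A well-conditioned gradient.** For $G_0=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, we have $A_\star=14/5$, $S=2/5$ and $\gamma=1.12$. At $\beta=0.95$, the unstable linear mode grows by at least $10^7$ in 2,700 updates. SyncMuon with $\nu=0.1$ is stable and, by (4), keeps 96% of the captured energy.

**Top-$k$ at every budget.** Let $\mathbf j=\mathbf 1-e_1\in\mathbb R^n$ and

$$G=n^{-1}(\mathbf 1\mathbf 1^\top+\mathbf j\mathbf j^\top)+s\operatorname{diag}(\mathbf j),\qquad s>0.$$

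Then $G\succ0$, $u=v=\mathbf 1/\sqrt n$ and $\gamma=a$. Put $p=(1-1/n)^2$. As $s\to0$, we have $a\to1+p$ and $R_\star\to(\mathbf j\mathbf j^\top-p\mathbf 1\mathbf 1^\top)/n$, so

$$b\to4p(1-p)+\sqrt{p(1-p)}\le8/n+\sqrt{2/n}.$$

For $n\ge32$ and small $s$, this gives $\gamma(1-b/a)>1.4$. Theorem 2(b) thus applies for every $k$ on an open set of gradients.

**A permanent split.** Write $X\in\mathbb R^{2\times4}$, let $X'$ be its first two columns, and set

$$f(X)=\log\big(1+e^{\langle G_0,X'\rangle}\big)+\sin(X_{14})\tanh(X_{13}).$$

This function is bounded below and has a bounded Hessian.

**Proposition 3 (Loss of stationarity).** *Run StructMuon on $f$ from $X^0=0$ with two workers, exact gradients, the identity compressor and the schedule of Section 4.1. At update $t_0$, add $+\varepsilon$ and $-\varepsilon$ to entry $(1,3)$ of the two momenta, where $\varepsilon=e^{-T^{1/4}}$. Then both workers satisfy*

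$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(X_i^t)\|_*\ge1.$$

Without the perturbation, the same average is $O(T^{-1/4})$ by the StructMuon guarantee.

## 6 CONCLUSION

Computing bases from decoded momentum creates a feedback loop, and the polar pairing puts its gain above one. When the momentum tracks a persistent gradient, StructMuon can therefore depend on bitwise agreement between workers. Anchoring and damping restore local stability at the same payload. Our results use the ideal polar map, and our Top-$k$ instability result needs rank one and an explicit condition. We have not run training experiments. Finite Newton–Schulz iterations and noise-dominated momentum at fixed $\beta$ remain open.

## A APPENDIX

### A.1 HISTORY BASES AND LOOP GAIN

#### A.1.1 Proof of Proposition 1

Write $G_{\mathcal I}=LV^\top$, where $L=G_{\mathcal I}V$ is invertible. Since $Q=GP^\dagger$,

$$U_{\mathcal I}=G_{\mathcal I}P^\dagger V=LS.\tag{5}$$

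Define $\xi(E)=L^{-1}E_{\mathcal I}(I-VV^\top)$, and let dots denote derivatives in direction $E$. Differentiating $G_{\mathcal I}=LV^\top$ gives $\xi(E)=\dot V^\top(I-VV^\top)$. Since $\mathcal J_AE=\dot UAV^\top+UA\dot V^\top$, we obtain

$$\xi(\mathcal J_AE)=L^{-1}U_{\mathcal I}A\,\xi(E)=SA\,\xi(E).\tag{6}$$

The map $\xi$ is onto $\{Y\in\mathbb R^{r\times n}:YV=0\}$. Hence $\ker\xi$ is invariant, and $\mathcal J_A$ acts on the quotient as $n-r$ copies of $SA$. This argument applies to both the QR frame and the anchored frame.

Complete $V$ to an orthonormal basis of the row space of $G$. In this basis,

$$P=\begin{pmatrix}A_\star&P_{21}^\top\\P_{21}&P_{22}\end{pmatrix},\qquad S^{-1}=A_\star-P_{21}^\top P_{22}^{-1}P_{21}.$$

Consequently,

$$1/\gamma=1-\|P_{22}^{-1/2}P_{21}A_\star^{-1/2}\|_{2\to2}^2\le1-\|P_{21}\|_{2\to2}^2/\lambda_+^2.$$

The matrix $(I-UU^\top)GV=Q(I-VV^\top)PV$ has the same spectral norm as $P_{21}$, which proves the lower bound. Identity (5) and the inequality $\gamma\ge1$ need only $\operatorname{rank}G_{\mathcal I}=r$, as used in Algorithm 1.

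For the upper bound, compress $P+\lambda_-\lambda_+P^\dagger\preceq(\lambda_-+\lambda_+)I$ by $V$ and multiply on both sides by $A_\star^{1/2}$. This gives

$$\lambda_-\lambda_+A_\star^{1/2}SA_\star^{1/2}\preceq(\lambda_-+\lambda_+)A_\star-A_\star^2\preceq\tfrac14(\lambda_-+\lambda_+)^2I.$$

Equality holds for $P=\operatorname{diag}(\lambda_+,\lambda_-)$, $v=(1,1)^\top/\sqrt2$, and an orthogonal $Q$ whose sampled row is parallel to $v^\top P^{-1}$.

Finally, $\gamma=1$ forces $P_{21}=0$. The span of $V$ is then invariant under $G^\top G$, so $[G_{\mathcal I}^\top,\ G^\top GG_{\mathcal I}^\top]$ has rank at most $r$. This is a polynomial condition on $G$. It fails when the sampled rows are $e_1,\dots,e_r$, one other row is $e_1+e_{r+1}$, and the rest vanish. It therefore holds only on a null set. Nonregular matrices also form a null set. □

#### A.1.2 Proof of Proposition 2

By (6), the quotient contributes the eigenvalues of $SA$, which are real and nonnegative. It remains to treat $E\in\ker\xi$.

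For such $E$, the projector $VV^\top$ has zero derivative. The anchored frame equals $\operatorname{qf}(VV^\top V_0)$, so $\dot V=0$. Let $\mathcal H$ be the derivative of the polar map at $G$. It is the Hessian of the nuclear norm, so it is symmetric and positive semidefinite. With $\mathcal RE=EVA^{1/2}V^\top$, we get

$$\mathcal J_AE=(\mathcal HE)VAV^\top=\mathcal R^2\mathcal HE.$$

Every remaining eigenvalue is thus an eigenvalue of $\mathcal R\mathcal H\mathcal R\succeq0$.

If the rows of $Y$ lie in the row space of $G$, then $G+sY=(G+sY)(P^\dagger)^{1/2}\cdot P^{1/2}$. Hence

$$\|G+sY\|_*\le\tfrac12\operatorname{tr}\big((G+sY)P^\dagger(G+sY)^\top\big)+\tfrac12\operatorname{tr}P,$$

with equality at $s=0$. Comparing second derivatives gives $\langle Y,\mathcal HY\rangle\le\operatorname{tr}(YP^\dagger Y^\top)$. Taking $Y=\mathcal RE$ for arbitrary $E$ shows that $\mathcal R\mathcal H\mathcal R\preceq\lambda_{\max}(SA)I$.

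For the equivalence, write $G-UAV^\top=Q(P-VAV^\top)$. Its polar factor is $Q\operatorname{sign}(P-VAV^\top)$. This equals $Q$ exactly when $P-VAV^\top$ is positive definite on the row space of $G$. Conjugating by $(P^\dagger)^{1/2}$ turns that condition into $\lambda_{\max}(SA)<1$. □

### A.2 PROOFS

#### A.2.1 Proof of Theorem 1

The memories vanish, and the update of $(M_i,Z_i)_i$ is smooth near the equilibrium. By (3), its linearization acts on differences as

$$(d,e)\mapsto\big(\beta d+h\mathcal J_{A_\star}e,\ \ \beta^2d+h(1+\beta)\mathcal J_{A_\star}e\big).$$

An eigenvalue $\lambda$ of the loop Jacobian contributes the roots of

$$p_\lambda(x)=x^2-\big(\beta+h(1+\beta)\lambda\big)x+h\beta\lambda.\tag{7}$$

At $x_0=1+h(\gamma-1)$, we have $p_\gamma(x_0)=h\beta\gamma(1-x_0)\le0$. Hence there is a root $\Lambda\ge x_0>1$.

A fixed point of a $C^2$ map is Lyapunov unstable if its Jacobian has an eigenvalue outside the closed unit disc. So for some small $\rho_0$, trajectories starting arbitrarily close leave the set where all $\|M_i-G\|$ and $\|Z_i-G\|$ are at most $\rho_0$. In this set,

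$$\|D_i-G\|=\Big\|\frac1N\sum_j\big(F(Z_i,A_j)-F(Z_j,A_j)\big)\Big\|\le C\max_j\|Z_i-Z_j\|.\tag{8}$$

The momentum updates are convex combinations. A trajectory therefore cannot leave while all $\|Z_i-Z_j\|\le\rho_0/C$, and we take $\rho=\rho_0/C$. □

#### A.2.2 Auxiliary lemmas

Consider a single-fault run of either algorithm. We fix a small $\rho$ and then take $T$ large. In this subsection, $C$ and $O(\cdot)$ do not depend on $\rho$, $T$ or $\varepsilon$.

Put $w=\lceil\rho/h\rceil$ and $\delta=hw\in[\rho,2\rho]$. A *window* is a set $\mathcal W=[\tau,\tau+w)\cap\mathbb Z_{\ge0}$ with $\tau\equiv t_0+1\pmod w$ and $\tau\le\rho/\eta$. There are $O(h/\eta)$ nonempty windows. Define

$$s_t=1+\sum_i\big(\|G_i^t\|+\|H_i^t\|+\|H_i^{t+1}\|\big).$$

Both algorithms satisfy $\|R_i^t\|\le\|G_i^t\|+\|H_i^t\|$. All messages and all $D_i^t$ are therefore $O(s_t)$.

**Lemma 1 (Window estimates).** *With probability at least $1-C_\rho T^{-1/4}$, every window satisfies*

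$$h\max_{t\in\mathcal W}s_t\le\rho^2,\qquad h\sum_{t\in\mathcal W}s_t\le C\rho,\qquad h\Big\|\sum_{t\in\mathcal W}\big(G_i^t-\nabla f_i(X^0)\big)\Big\|\le C\rho^2.$$

*For StructMuon with an aligned compressor, we also have $h\|\sum_{t\in\mathcal W}(U_i^t)^\top H_i^{t+1}V_i^t\|\le\rho^2$.*

*Proof.* Polar factors are bounded, so $\|X_i^t-X^0\|=O(\rho)$ and $\mathbb E[\|G_i^t\|^2\mid\mathcal F_t]\le C$. Assumption 1 and Minkowski's inequality give

$$\|H_i^{t+1}\|_{L^2}\le\sqrt{1-\alpha}\,\big(\|H_i^t\|_{L^2}+C\big).$$

Thus $\mathbb Es_t^2\le C$. By Markov's inequality and a union bound over $t$, the first estimate fails with probability at most $C_\rho h^2/\eta=C_\rho T^{-1/4}$.

The following are martingale differences with bounded second moments:

$$G_i^t-\nabla f_i(X_i^t),\qquad\|G_i^t\|-\mathbb E[\|G_i^t\|\mid\mathcal F_t],\qquad\|H_i^{t+1}\|-\mathbb E[\|H_i^{t+1}\|\mid\mathcal G_t].$$

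In the aligned case, so is $(U_i^t)^\top H_i^{t+1}V_i^t$, because $(U_i^t)^\top R_i^tV_i^t=0$. By Chebyshev's inequality, each window sum exceeds $\rho^2/h$ in norm with probability at most $C_\rho h$. The union over windows again costs $C_\rho h^2/\eta$.

Outside these events, the third and fourth estimates hold, and $h\sum_{\mathcal W}\|G_i^t\|\le C\rho$. Summing $\mathbb E[\|H_i^{t+1}\|\mid\mathcal G_t]\le\sqrt{1-\alpha}(\|H_i^t\|+\|G_i^t\|)$ gives

$$(1-\sqrt{1-\alpha})\,h\sum_{\mathcal W}\|H_i^t\|\le h\sum_{\mathcal W}\|G_i^t\|+O(\rho^2),$$

which proves the second estimate. □

**Lemma 2 (Averaged mismatch).** *On the event of Lemma 1, let $\tau>t_0$ start a window. Suppose $\|d^{\tau'}\|\le\rho$ at every window start $\tau'\in(t_0,\tau]$. Throughout this window, $Z_i^t=G+O(\rho)$ and $d^t=d^\tau+O(\rho\|d^\tau\|)$. With $\bar A=w^{-1}\sum_{\mathcal W}A^t$,*

$$d^{\tau+w}=d^\tau+\delta(\mathcal J_{\bar A}-I)d^\tau+O(\rho^2\|d^\tau\|).\tag{9}$$

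*For SyncMuon, $\bar A=\theta A_\star+O(\rho)$ with $\theta=(1-\nu)/\gamma$. For StructMuon,*

$$\bar A=A_\star+\frac1{Nw}\sum_i\sum_{t\in\mathcal W}(U_i^t)^\top H_i^{t+1}V_i^t+O(\rho).\tag{10}$$

*Proof. Tracking.* Workers $2,\dots,N$ have identical momenta. Hence (1) and (2) give

$$D_2^t=\frac1N\sum_i(G_i^t+H_i^t-H_i^{t+1})+\frac1N\big[F(Z_2^t,A_1^t)-F(Z_1^t,A_1^t)\big].$$

By Lemma 1, a momentum of norm at most $2\|G\|+1$ at the start of a window moves by $O(\rho)$ during it. If the bracket is $O(\rho s_t)$ throughout a full window, then the memories telescope and

$$\|M_2^{\tau+w}-G\|\le(1-\delta)\|M_2^\tau-G\|+C_0\rho^2.\tag{11}$$

The bracket vanishes for $t\le t_0$. Since $M_2=O(\rho)$ after the first window and $ht_0\to\infty$, we obtain $\|M_2^{t_0+1}-G\|\le2C_0\rho$. Inequality (11) preserves this bound.

*Mismatch.* We proceed by induction over windows. Suppose $\|M_2^\tau-G\|\le2C_0\rho$ and $\|d^\tau\|\le\rho$. Both momenta then stay within $O(\rho)$ of $G$. So do the $Z_i^t$, because $Z_i^{t+1}-M_i^{t+1}=h(D_i^t-M_i^{t+1})$. Taylor's theorem gives

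$$\phi^t=\mathcal J_{A^t}e^t+O(\rho s_t\|e^t\|).$$

We claim that $\|e^t-d^t\|\le\rho\|d^t\|$. This holds at $t_0+1$, where $d=\beta\varepsilon E$ and $e=\beta d$. If it holds at $t$, then (3) gives

$$\|d^{t+1}-d^t\|\le Chs_t\|d^t\|,\qquad\|e^{t+1}-d^{t+1}\|=h\|\phi^t-d^{t+1}\|\le C\rho^2\|d^{t+1}\|.$$

This proves the claim, and iterating the first inequality gives $d^t=d^\tau+O(\rho\|d^\tau\|)$. In particular, $\|e^t\|\le2\rho$. The bracket is then $O(\rho s_t)$, with a constant depending only on the smoothness of $F$ near $G$. Thus (11) holds and the induction continues. Summing $d^{t+1}-d^t=h(\phi^t-d^t)$ proves (9), since $\mathcal J_A$ is linear in $A$.

*Mean core.* Replacing $(U_i^t,V_i^t)$ by $(U,V)$ changes a window mean by $O(\rho)$. The same is true of replacing $\theta_i^t$ by $\theta$, since $\gamma=\lambda_{\max}(A_\star^{1/2}SA_\star^{1/2})$ is locally Lipschitz in $G$. Shifting the memory index by one costs $O(\max s_t/w)=O(\rho)$. The third estimate of Lemma 1 now gives both formulas. □

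**Lemma 3 (Top-$k$ bias).** *In case (b) of Theorem 2, every window covered by Lemma 2 has $|\bar A-a|\le b+O(\sqrt\rho)$.*

*Proof.* Top-$k$ contracts deterministically, so the memories are bounded. We drop the worker index. We have $R^t=(I-\Pi)(R_\star+H^t)+O(\rho)$ and $\|H^t\|_\infty\le\|B^{t-1}\|/\sqrt k$. Since $B^t$ and $H^{t+1}$ have disjoint supports,

$$\|B^t\|^2\le\|H^t\|^2-\|H^{t+1}\|^2+\frac{2\|R_\star\|_1}{\sqrt k}\|B^{t-1}\|+\|R_\star\|^2+O(\rho).$$

Let $x$ be the root mean square of $\|B^t\|$ over the window. Averaging and solving the resulting quadratic inequality gives

$$x\le2\|R_\star\|_1/\sqrt k+\|R_\star\|+O(\sqrt\rho).$$

Because $(u^t)^\top R^tv^t=0$ and $B^t$ is $k$-sparse,

$$|(u^t)^\top H^{t+1}v^t|=|u^\top B^tv|+O(\rho)\le\min\{1,\sqrt k\,\|uv^\top\|_\infty\}\,\|B^t\|+O(\rho).$$

Substituting these two bounds in (10) proves the lemma. □

#### A.2.3 Proof of Theorem 2

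The exceptional subspace is the sum of the generalized eigenspaces of $\mathcal J_{A_\star}$ with real part below $\gamma$. It is proper by Proposition 1.

Set $\kappa_0=1$ in case (a) and $\kappa_0=1-b/a$ in case (b). Choose $\gamma'<\gamma$ such that $\kappa_0\gamma'>1+c$ and $\mathcal L=\mathcal J_{A_\star}-\gamma'I$ has no eigenvalue on the imaginary axis. Split each matrix as $x=x_++x_-$ along the unstable and stable subspaces of $\mathcal L$. Then $E_+\ne0$. Define the quadratic form

$$q(x)=K\int_0^\infty\|e^{-s\mathcal L}x_+\|^2\,ds-\int_0^\infty\|e^{s\mathcal L}x_-\|^2\,ds,$$

with $K\ge1$ so large that $q(E)>0$. Its derivative satisfies

$$\mathrm Dq(x)[\mathcal Lx]=K\|x_+\|^2+\|x_-\|^2\ge\|x\|^2/2.$$

Lemmas 1–3 give $\bar A=\kappa A_\star+O(\rho)$ for some scalar $\kappa\in[\kappa_0-O(\sqrt\rho),C]$, which may vary between windows. Therefore

$$\mathcal J_{\bar A}-I=\kappa\mathcal L+(\kappa\gamma'-1)I+O(\rho).$$

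If $q(d^\tau)\ge0$ and $\rho$ is small enough, (9) yields

$$q(d^{\tau+w})\ge\big(1+2\delta(\kappa\gamma'-1)\big)q(d^\tau)+\big(\delta\kappa/2-C\rho^2\big)\|d^\tau\|^2\ge e^{2c\delta}q(d^\tau).$$

Initially $q(d^{t_0+1})=\beta^2\varepsilon^2q(E)>0$, and always $q(x)\le C\|x\|^2$. Thus $\|d^\tau\|\ge C^{-1}\varepsilon e^{ch(\tau-t_0)}$ at successive window starts, until one of them has $\|d^\tau\|>\rho$. Passing from a window start to any time in that window costs a factor of at most $e^{2c\rho}$. □

#### A.2.4 Proof of Theorem 3

(i) The cited proofs use the communication step through the error feedback identity and through the memory recursion in their Lemma 2. The identity $U_iA_iV_i^\top+B_i=G_i+H_i-H_i^+$ still holds. For SyncMuon,

$$R_i^t=H_i^t+(I-\theta^t\Pi^t)G_i^t,$$

and $I-\theta^t\Pi^t$ is linear, $\mathcal F_t$-measurable and nonexpansive by (4). Split $G_i^t$ into the true gradient, the heterogeneity term and the noise. The triangle inequality and Assumption 1 give the same memory recursion, with omitted gradient $(I-\theta^t\Pi^t)\nabla f(X^t)$. Its norm is at most $\|\nabla f(X^t)\|$, which is the one further fact used in their Corollary 3.

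(ii) By Proposition 2, the spectrum of $\mathcal J_{\theta A_\star}$ lies in $[0,1-\nu]$. For $\lambda$ in this interval, the polynomial (7) satisfies

$$0\le p_\lambda(0)<1,\qquad p_\lambda(1)=h(1-\lambda)>0,\qquad p_\lambda(-1)>0.$$

Both roots therefore lie in the open unit disc. Within distance $\rho$ of the equilibrium, each pair of workers has $\phi=\mathcal J_{\theta A_\star}e+O(\rho\|e\|)$. For small $\rho$, the mismatches contract there in a norm adapted to the linear part. By (8), a trajectory that starts close enough stays in this region and converges geometrically.

(iii) All eigenvalues of $\mathcal L=\mathcal J_{\theta A_\star}-(1-c)I$ are negative. Hence $q(x)=\int_0^\infty\|e^{s\mathcal L}x\|^2ds$ is positive definite and $\mathrm Dq(x)[\mathcal Lx]=-\|x\|^2$. For small $\rho$, Lemma 2 gives

$$q(d^{\tau+w})\le(1-2c\delta)q(d^\tau)-(\delta-C\rho^2)\|d^\tau\|^2\le e^{-2c\delta}q(d^\tau).$$

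If $\varepsilon\le\rho/C$, the hypothesis $\|d^\tau\|\le\rho$ persists by induction. The within-window bound of Lemma 2 completes the proof. □

#### A.2.5 Proof of Theorem 4

The range of $\mathrm DW$ lies in $\{xv^\top+uy^\top:x\perp u,\ y\perp v\}$, which has dimension $m+n-2$. So $a\,\mathrm DW$ has at most that many nonzero eigenvalues, and $\operatorname{tr}\mathrm DW\le(m+n-2)/a$. Gaussian integration by parts gives

$$\mathbb E[a]=\mathbb E\langle Z,W(Z)\rangle=\mathbb E[\operatorname{tr}\mathrm DW]\le(m+n-2)\,\mathbb E[1/a].$$

For the momentum-only rule, $au=Zv$, so $au_1=\|Z_{1,:}\|=L$. The first equality in (6) holds for any left basis and gives $\xi(\mathcal J_aE)=\xi(E)$. On $\ker\xi$, we have $\dot v=0$ and $\mathcal J_aE=(I-uu^\top)Evv^\top$, which is a projection. The eigenvalues are therefore in $\{0,1\}$. Finally, $a=\|Zv\|$ has the $\chi_{m+n-1}$ distribution, and $\mathbb E\chi_j=(j-1)\mathbb E\chi_j^{-1}$. □

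#### A.2.6 Proof of Proposition 3

*Reduction.* Label the workers by $\pm$. We show by induction that their states have the form

$$M_\pm=[\,pG_0,\ \pm y,\ 0\,],\qquad Z_\pm=\tilde p\,[\,G_0,\ \pm z,\ 0\,],\qquad X_\pm=[\,X',\ \mp x,\ 0\,],$$

with $x,y,z\in\mathbb R^2$. Before the perturbation, the run is dense Muon and $x=y=z=0$.

In a state of this form, the gradients are $[\,gG_0,\ 0,\ \mp\tanh(x_1)e_1\,]$, where $g\in(0,1)$ is the logistic function of $\langle G_0,X'\rangle$. Put $K=G_0^2+zz^\top$. The bases are

$$v_\pm=\frac{(2,1,\pm z_1,0)^\top}{\sqrt{5+z_1^2}},\qquad u=\frac{K^{1/2}e_1}{\sqrt{5+z_1^2}}.$$

The two cores coincide, and (2) gives

$$D_\pm=[\,gG_0,\ \pm g\varphi(z),\ 0\,],\qquad\varphi(z)=\frac{z_1(5u_1+4u_2)}{5+z_1^2}\,u.$$

The form is thus preserved, with

$$y^+=\beta y+hg\varphi(z),\qquad\tilde p^+z^+=\beta y^++hg\varphi(z).$$

For a positive definite $2\times2$ matrix, $K^{1/2}=(K+\sqrt{\det K}\,I)/\operatorname{tr}K^{1/2}$. Hence $u$ is a positive multiple of $(5+z_1^2+\sqrt{\det K},\ 4+z_1z_2)$. It follows that $\varphi$ preserves the cone $\{0\le z_2\le z_1\}$, and that $y$ and $z$ stay in this cone.

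*Growth.* Each update changes $\log g$ by at most $\eta\|G_0\|_*=4\eta$. We have $p^t=h\sum_{j<t}\beta^jg^{t-1-j}$ and $\tilde p^t=\beta p^t+hg^{t-1}$. Since $\eta/h\to0$ and $ht_0\to\infty$, it follows that $\tilde p^t/g^t\to1$ uniformly for $t\ge t_0$.

Set $\omega=y_1/g$. For $t>t_0$, the recursions give $\beta y_1\le\tilde pz_1\le2y_1$. Therefore

$$(1-o(1))\,\omega\le z_1\le3\omega,\qquad\omega^+\ge e^{-4\eta}\big(\beta\omega+h\varphi_1(z)\big).$$

As $z\to0$, we have $\varphi_1(z)/z_1\to28/25$. So there is a constant $\omega_0>0$ such that, for large $T$, $\omega^+\ge(1+h/20)\omega$ whenever $\omega\le\omega_0$. In all cases $\omega^+\ge\omega/2$. Starting from $\omega\ge\beta\varepsilon$, the value $\omega_0$ is reached within $O(T^{3/4})$ updates, and $\omega\ge\omega_0/2$ from then on.

*Separation.* The third column of $\operatorname{polar}(Z_+)$ is $K^{-1/2}z$. Since $\operatorname{adj}(K)z=\operatorname{adj}(G_0^2)z$, its first entry is

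$$\frac{5z_1-4z_2+\sqrt{\det K}\,z_1}{\sqrt{\det K}\,\operatorname{tr}K^{1/2}}\ \ge\ \frac{z_1}{\sqrt{2\operatorname{tr}K}}\ \ge\ \frac{z_1}{\sqrt{20+4z_1^2}}.$$

Thus $x_1$ never decreases, and after $O(T^{3/4})$ updates it grows by at least a constant multiple of $\eta$ per update. Hence $\tanh(x_1^t)\to1$ uniformly for $T^{7/8}\le t<T$. The claim follows from $\|\nabla f(X_\pm^t)\|_*\ge\tanh(x_1^t)$. □
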